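# THE COST OF CONFIDENCE BANDS WHOSE BOUNDARIES SATISFY A SHAPE RESTRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horowitz and Lee (2015) propose a uniform confidence band whose boundaries obey the same shape restriction as the conditional mean function, and they judge such bands by average width. This paper finds how much width the requirement on the boundaries can cost. Under convexity or concavity on a $d$-dimensional polytope, the worst-case factor by which the envelopes of a confidence set must be widened is $3/2$ if $d=1$ and is asymptotic to $d/\log d$. Under the Slutsky inequality for $k\ge2$ goods, the cost is a power of the sample size. In Gaussian regression with a uniform design and $\beta\ge2$ bounded derivatives, the optimal width inside a region where the Slutsky matrix vanishes is of order $(n^{-1}\log n)^{\beta/(2\beta+1)}$. If the boundaries must be Lipschitz and satisfy the inequality on the whole support, it is of order $(n^{-1}\log n)^{\beta/(2\beta+k+1)}$, which is the rate available with no restriction. These lower bounds hold even for bands that are only pointwise asymptotically valid. Monotone quasi-concavity also costs a power of $n$ for uniformly valid bands when the true function is zero.

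## 1. INTRODUCTION

Let $X$ be a vector of $d$ explanatory variables and $Y$ a vector of $k\ge1$ dependent variables. Suppose that economic theory restricts the shape of

$$g(x)=E(Y\mid X=x).$$

Call a confidence band for $g$ *conforming* if its lower and upper boundaries satisfy the restriction. This paper asks how narrow a conforming band can be.

The question comes from Horowitz and Lee (2015), hereafter HL. They use binding shape constraints to narrow a uniform confidence band. They then observe that its boundaries usually violate the restriction, so the last step of their procedure seeks the conforming band of least average width (their problem (5.8)). It is natural to hope that this step loses little and that it carries over to other restrictions and to demand systems. This paper shows that the loss is bounded under convexity, where it is determined exactly in one dimension and asymptotically in high dimensions. It also shows that for a demand system, no conforming band, however constructed, retains the improvement in rate that a binding Slutsky inequality provides.

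Dümbgen (2003); Davies, Kovac, and Meise (2009); and Datta, Mukherjee, and Sen (2024) construct bands for monotone or convex functions. Freyberger and Reeves (2018) treat more general restrictions. These papers do not require conformity. Chernozhukov, Fernández-Val, and Galichon (2009) show that the boundaries of a band can be made monotone without increasing any $L_p$ measure of width. The closest work is that of Chen, Chernozhukov, Fernández-Val, Kostyshak, and Luo (2021), who make the boundaries convex or quasi-convex without increasing the *maximum* width. That guarantee does not control average width when a band is much narrower in some places than in others, as happens when a restriction binds.

The result on convexity is a geometric inequality. Figalli, van Hintum, and Tiba (2023, Theorem 1.7) bound the excess volume of the convex hull of two convex sets in terms of their symmetric difference, with an unspecified constant that depends on the dimension. Theorem 4.1 is an inequality of that type for arbitrary families of convex functions, and its main content is the size of the constant. The lower bound for demand systems requires only pointwise asymptotic coverage, which is the kind of coverage HL consider. Bull (2012, Theorem 3.5) obtains a bound of this kind for adaptation to unknown smoothness.

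Section 2 summarizes the practical implications. Section 3 defines the cost of conformity and the sampling model. Section 4 treats convexity, and Section 5 treats two nonlinear restrictions. Section 6 gives a simple example, and Section 7 concludes. All proofs are in Section 8.

## 2. A GUIDE TO FORMING A CONFORMING BAND

This section lists the steps that the results support.

1. Start with any uniformly bounded confidence set for $g$, such as the functions inside a preliminary band. Discard those that violate the restriction, and call the remainder $\mathcal F$. If $\mathcal F$ is empty, report any conforming band of width zero.

2. Form the envelopes $\ell(x)=\inf_{f\in\mathcal F}f(x)$ and $u(x)=\sup_{f\in\mathcal F}f(x)$.

3. Under monotonicity or a restriction on returns to scale, report $[\ell,u]$, which is already conforming. Do the same under the Slutsky inequality for one good if $\mathcal F$ has a common Lipschitz constant.

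4. Under convexity, replace $\ell$ by its greatest convex minorant. Under concavity, replace $u$ by its least concave majorant. Average width grows by a factor of at most $3/2$ if $d=1$ and at most $2$ if $d=2$.

5. Under the Slutsky inequality for several goods, or under monotone quasi-concavity, consider reporting $[\ell,u]$ even though it need not conform. Conformity can slow the rate at which the band shrinks.

## 3. THE BANDS AND THE MODEL

This section defines the quantities to be bounded. Section 3.1 involves no assumptions about sampling. Section 3.2 gives the model used in Section 5.

### 3.1 *The Cost of Conformity*

The support $\mathcal X\subset\mathbb R^d$ of $X$ is compact and convex with nonempty interior. A shape restriction is a class $\mathcal R$ of bounded functions from $\mathcal X$ to $\mathbb R^k$. Inequalities and envelopes of vectors are taken componentwise, and $|\cdot|$ denotes Euclidean norm or volume. A band $[L,U]$, where $L\le U$, *covers* $f$ if $L\le f\le U$ everywhere on $\mathcal X$. It is *conforming* if $L,U\in\mathcal R$ for every realization of the data. Widths and coverage events are assumed measurable. The average width on $\mathcal K\subset\mathcal X$ is

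$$W_{\mathcal K}(L,U)=\frac1{|\mathcal K|}\int_{\mathcal K}\sum_{j=1}^k[U_j(x)-L_j(x)]\,dx .$$

Write $W=W_{\mathcal X}$. This is the continuum version of HL's average over grid points.

The *cost of conformity*, $\Pi$, is the infimum of the constants $C$ with the following property. For every nonempty, uniformly bounded $\mathcal F\subset\mathcal R$ with envelopes $\ell$ and $u$, some conforming band covers every member of $\mathcal F$ and satisfies

$$W(L,U)\le C\,W(\ell,u).$$

If $\Pi$ is finite, then any bounded confidence band can be made conforming with no loss of coverage and no loss in rate. The following elementary observation identifies cases with no cost.

**Proposition 1:** Let $k=1$. The envelopes of $\mathcal F$ inherit monotonicity and non-increasing or non-decreasing returns to scale. Suppose $x=(p,y)$ and the members of $\mathcal F$ have a common Lipschitz constant. Then the envelopes also inherit the Slutsky inequality $f_p+ff_y\le0$ almost everywhere. ■

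### 3.2 *The Sampling Model*

Let $\|f\|_\beta$ be the largest absolute value on $\mathcal X$ of any partial derivative of order $0,\dots,\beta$ of any component of $f$.

**Assumption 1:** The observations $(Y_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,X)$. $X$ is uniform on $\mathcal X$, and $Y=g(X)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_k)$ is independent of $X$.

**Assumption 2:** $g\in\mathcal G=\{f\in\mathcal R\cap C^\beta(\mathcal X):\|f\|_\beta\le B\}$, where $\beta\ge2$ is an integer. The constants $\beta$, $B>0$, and $\sigma>0$ are known.

HL take $\beta=4$. Normal errors, a uniform design, and known constants make inference easier, so the lower bounds below carry over to larger models. The upper bounds show that the lower bounds are sharp under these assumptions.

## 4. CONVEXITY AND CONCAVITY

This section finds the cost of conformity when $k=1$ and $\mathcal R$ is the class of bounded convex functions. A change of sign gives the same result for concavity. Let $m=d+1$ and $H_j=1+1/2+\dots+1/j$, with $H_0=0$. Define

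$$C_1=\frac32,\qquad C_2=2,\qquad C_d=\frac{m}{H_m-1}\quad(d\ge3).$$

**Theorem 4.1:** (i) Let $\mathcal F$ be a nonempty, uniformly bounded family of convex functions on $\mathcal X$ with envelopes $\ell$ and $u$. Let $L$ be the greatest convex minorant of $\ell$. Then $[L,u]$ is conforming, and

$$W(L,u)\le C_d\,W(\ell,u).\tag{4.1}$$

(ii) If $\mathcal X$ is a polytope, then

$$\Pi\ge\max_{1\le j\le m}\frac{j(1+H_m-H_j)}{H_j}.\qquad■$$

Setting $j=1$ shows that $\Pi=3/2$ on an interval and $11/6\le\Pi\le2$ on a polygon. Setting $j=m$ shows that on every polytope

$$\frac{d+1}{H_{d+1}}\le\Pi\le\frac{d+1}{H_{d+1}-1}.$$

Therefore, $\Pi\sim d/\log d$ as $d\to\infty$.

Inequality (4.1) requires no smoothness and holds for each realization of the data. If $\mathcal X=[0,1]^d$ and the members of $\mathcal F$ are all non-decreasing or all non-increasing, so is $L$. Thus, the bound also applies to cost functions that are increasing and concave.

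Step 1 of Section 2 is essential. Problem (5.10) of HL encloses the preliminary band itself, and no bound like (4.1) holds for that operation. For example, take the band $[-\eta,\eta]$ on $[0,1]$, and move its lower boundary to $-1$ on an interval of length $\eta$. Its average width is at most $3\eta$, but any band that encloses it and has a convex lower boundary has average width at least $1/2$.

## 5. NONLINEAR RESTRICTIONS

This section presents two restrictions for which conformity changes the optimal rate. The nominal coverage probability is $1-\alpha\in(0,1)$.

### 5.1 *The Slutsky Inequality*

Let $x=(p,y)$ consist of the prices of $k$ goods and income, relative to a numeraire. Thus, $d=k+1$. The Slutsky matrix of a demand system $f$ is

$$S_f=D_pf+f_yf^{\top}.$$

**Assumption 3:** (i) $\mathcal X$ is a rectangle in $(0,\infty)^{k+1}$. (ii) $\mathcal R$ consists of the Lipschitz functions $f$ such that, almost everywhere, $v^\top S_fv\le0$ for all $v\in\mathbb R^k$. (iii) $\mathcal K$ and $\mathcal B$ are closed rectangles of positive volume with $\mathcal K\subset\operatorname{int}\mathcal B$ and $\mathcal B\subset\operatorname{int}\mathcal X$.

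Part (ii) places no bound on Lipschitz constants, so those of a band's boundaries may depend on $n$ and the data in any way. Define

$$\mathcal G_{\mathcal B}=\{g\in\mathcal G:S_g=0\text{ on }\mathcal B\},\qquad r_n(j)=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+j)}.$$

The restriction binds in every direction on $\mathcal B$ if $g\in\mathcal G_{\mathcal B}$. Width is measured on $\mathcal K$, where the binding restriction should help. The sequence $r_n(j)$ is the optimal uniform rate for unrestricted regression on $j$ variables (Stone 1982).

**Theorem 5.1:** Let Assumptions 1–3 hold, and let $s_n$ be positive constants. Suppose that for each fixed $g\in\mathcal G_{\mathcal B}$, the bands $[L_n,U_n]$ satisfy

$$\liminf_{n\to\infty}P_g([L_n,U_n]\text{ covers }g)\ge1-\alpha\quad\text{and}\quad W_{\mathcal K}(L_n,U_n)=O_p(s_n).\tag{5.1}$$

(i) Then $\liminf_n s_n/r_n(1)>0$.

(ii) If $k\ge2$ and the bands are conforming, then $\liminf_n s_n/r_n(k+1)>0$. ■

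**Theorem 5.2:** Let Assumptions 1–3 hold. For all sufficiently large $n$, there are two bands that do not depend on $\mathcal B$ or $\mathcal K$, have coverage probability at least $1-\alpha$ at every $g\in\mathcal G$, and satisfy the following for a constant $C$ that is independent of $n$ and $g$.

(i) If $g\in\mathcal G_{\mathcal B}$, then with probability at least $1-\alpha/n$, the first band has width at most $Cr_n(1)$ everywhere on $\mathcal K$. This band is conforming if $k=1$.

(ii) The second band is conforming and has width at most $Cr_n(k+1)$ everywhere on $\mathcal X$. ■

Thus, a vanishing Slutsky matrix reduces the effective number of explanatory variables from $k+1$ to one. With one good, a conforming band keeps this improvement in rate. With two or more goods, it keeps none of it. When $\beta=4$, conformity lowers the exponent from $4/9$ to $4/(k+9)$.

The bands in Theorem 5.1 may use knowledge of $\mathcal B$, and (5.1) requires no uniformity in $g$. A preliminary test for binding constraints therefore cannot evade the bound. Requiring symmetric Slutsky matrices does not help either, because all functions used in the proof have them. Condition (5.1) is, however, required at every member of $\mathcal G_{\mathcal B}$, whereas HL restrict $g$ further through their Assumption 5(iv). HL also take $Y$ to be scalar, so part (ii) limits the extension of their procedure to demand systems.

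### 5.2 *Monotone Quasi-Concavity*

A loss in rate can also occur with a scalar $Y$ on the unit square, which is HL's bivariate setting. The next theorem concerns uniformly valid bands and their width at a flat function, where monotonicity binds everywhere.

**Theorem 5.3:** Let Assumptions 1 and 2 hold with $k=1$, $\mathcal X=[0,1]^d$, and $d\ge2$. Let $\mathcal R$ be the class of bounded, non-decreasing, quasi-concave functions, and let $\alpha<1/(d+1)$. Among bands with coverage probability at least $1-\alpha$ at every $g\in\mathcal G$, the infimum of the expected average width at $g=0$ is of exact order $n^{-1/2}$. Among those that are also conforming, it is of exact order $n^{-\beta/(2\beta+d-1)}$. ■

## 6. AN EXAMPLE

This section illustrates why a second good matters. Lemma 2 in Section 8 shows that every $f$ satisfying Assumption 3(ii) obeys the revealed preference implication

$$v\cdot f(p+v,y+\theta)\ge\theta\quad\Longrightarrow\quad v\cdot f(p,y)\ge\theta\tag{6.1}$$

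whenever both points are in $\mathcal X$.

Let $\mathcal X=[1,2]^2\times[3,6]$, and let $G$ be the logistic distribution function. Consider the two logit demand systems

$$f^{(j)}=(G_j,\,1-G_j),\qquad G_j=G\big[(p_2-p_1)/\tau-j\big],\qquad j=0,1.$$

Both satisfy the Slutsky inequality. They differ appreciably only near $p_1=p_2$, so their envelopes have average width $O(\tau)$ as $\tau\to0$.

Total demand is 1 in each system. But a band that covers both must have $U\ge(0.5,\,0.73)$ at prices $(2,2)$, because each component of $U$ must accommodate the system that favors that good. If the band conforms, (6.1) carries this excess to distant prices. For $p\in[1,1.05]^2$, take $v=(2,2)-p$ and $\theta=1.1$. Then $v\cdot U(p,y)\ge1.1$ for $y\in[3,4.9]$, whereas $v\cdot L(p,y)\le1$. The width is therefore at least $0.1$ on a set that does not depend on $\tau$. In particular, $\Pi=\infty$.

## 7. CONCLUSIONS

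Using a shape restriction to narrow a band and requiring the band's boundaries to satisfy that restriction are separate decisions. The second costs nothing under monotonicity, returns to scale, or the one-good Slutsky inequality with a Lipschitz bound. Under convexity on a polytope, its worst-case cost is $3/2$ in one dimension and about $d/\log d$ in high dimensions. In the model of Section 5, it can cost a power of $n$, and for a demand system it removes the whole improvement in rate. The exact value of $\Pi$ under convexity is not determined here for $d\ge2$. Supermodularity, and Slutsky matrices that are singular but nonzero, are not treated.

## 8. PROOFS OF THEOREMS

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. The $j$th unit vector is $\mathbf e_j$.

### 8.1 *Proofs of Proposition 1 and Theorem 4.1*

**Proof of Proposition 1:** Monotonicity and returns to scale consist of inequalities $f(x')\le af(x)+b$ with $a>0$. These pass to suprema and infima.

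The gradient of the maximum of two Lipschitz functions equals, almost everywhere, the gradient of one that attains the maximum. Hence finite maxima satisfy the Slutsky inequality. Under a common Lipschitz bound, $u$ is Lipschitz and is a uniform limit of finite maxima. The inequality $f_p+(f^2/2)_y\le0$, read in the sense of distributions, survives uniform limits. The same argument applies to $\ell$. Q.E.D.

Let $\lambda$ be uniform on the unit simplex $\Delta\subset\mathbb R^m$, and let $\lambda_{(1)}\ge\dots\ge\lambda_{(m)}$ be its ordered components. The ordered vector is uniform on the simplex with vertices $b_j=(\mathbf e_1+\dots+\mathbf e_j)/j$. It can therefore be represented as

$$(\lambda_{(1)},\dots,\lambda_{(m)})=b_m+\sum_{j=1}^{d}\xi_{j:d}\,(b_j-b_{j+1}),\tag{8.1}$$

where $\xi_{1:d}\le\dots\le\xi_{d:d}$ are the order statistics of independent $U[0,1]$ variables $\xi_1,\dots,\xi_d$. Its mean is the average of the $b_j$, so

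$$E\lambda_{(j)}=(H_m-H_{j-1})/m.\tag{8.2}$$

**Lemma 1:** Let $f_0,\dots,f_m$ be bounded convex functions on $\Delta$, with $f_i\le f_0$ and $f_i(\mathbf e_i)=0$ for $i\ge1$. Then

$$Ef_0(\lambda)\le C_d\,E\big[f_0(\lambda)-\min_{i\ge1}f_i(\lambda)\big].$$

**Proof:** Extend each $f_i$ to $[0,\infty)^m$ by homogeneity of degree one. The extensions are convex and homogeneous, hence subadditive. Let $Z$ have $m$ independent standard exponential components, and let $\Gamma$ be their sum. We may take $\lambda=Z/\Gamma$, which is independent of $\Gamma$.

Let $Z_J$ be the largest component of $Z$ and $V$ the second largest. Form $Z'$ by replacing $Z_J$ with a random variable $T\in[0,V]$. Subadditivity gives

$$f_J(Z)\le f_J(Z')+(Z_J-T)f_J(\mathbf e_J)\le f_0(Z').$$

Therefore,

$$m\,E\min_{i\ge1}f_i(\lambda)\le Ef_0(Z').\tag{8.3}$$

Given $Z$, let $T$ be standard exponential conditioned to lie in $[0,V]$. To find the density of $Z'$ at $z$, note that $J$ can be any of the $m-1$ indices at which $z$ is not maximal, and then $V=z_{\max}$. The discarded component exceeds $z_{\max}$ with probability $e^{-z_{\max}}$, and $T$ has conditional density $e^{-z_J}/(1-e^{-z_{\max}})$. Thus, the density of $Z'$ relative to that of $Z$ is $\varphi(z_{\max})$, where $\varphi(s)=(m-1)/(e^s-1)$.

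Put $\Phi(s)=E[\Gamma\varphi(s\Gamma)]$. This function is bounded and decreasing on $[1/m,1]$. Let $\bar f_0$ be the average of $f_0$ over permutations of its arguments. Then

$$Ef_0(Z')=E[\Phi(\lambda_{(1)})\bar f_0(\lambda)],\qquad E\Phi(\lambda_{(1)})=E\sum_iZ_i'=m-H_m+ET.$$

The components of $b_j-b_{j+1}$ have nonnegative partial sums and total zero. Increasing any $\xi_i$ in (8.1) therefore increases the ordered vector in the majorization order. Symmetric convex functions are non-decreasing in that order (Marshall, Olkin, and Arnold 2011, Chapter 3). Hence $\bar f_0(\lambda)$ is non-decreasing, and $\Phi(\lambda_{(1)})$ is non-increasing, in each $\xi_i$. Two bounded, coordinatewise non-decreasing functions of independent variables have nonnegative covariance (Esary, Proschan, and Walkup 1967). It follows that

$$Ef_0(Z')\le(m-H_m+ET)\,Ef_0(\lambda).$$

Combining this with (8.3) yields

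$$\frac{H_m-ET}{m}\,Ef_0(\lambda)\le E\big[f_0(\lambda)-\min_{i\ge1}f_i(\lambda)\big].\tag{8.4}$$

The right-hand side is nonnegative, and $ET=1-E[V/(e^V-1)]\le1$. This proves the lemma for $d\ge3$. If $d=2$, then $V$ has density $6e^{-2s}(1-e^{-s})$. So $ET=1/3$, and the coefficient in (8.4) is $1/2$.

If $d=1$, take instead $T=\Theta V$, where $\Theta$ is independent of $Z$ and has density $(8/3)(1+\theta)^{-3}$ on $[0,1]$. Since $EV=1/2$, we have $Ef_0(Z')=\frac12E\bar f_0(1,\Theta)$. The substitution $z_2=\theta z_1$ gives

$$2Ef_0(\lambda)=Ef_0(Z)=\int_0^1\frac{4\bar f_0(1,\theta)}{(1+\theta)^3}\,d\theta=\tfrac32E\bar f_0(1,\Theta).$$

Now (8.3) gives $E\min_{i\ge1}f_i(\lambda)\le\frac13Ef_0(\lambda)$, as required. Q.E.D.

**Proof of Theorem 4.1:** (i) The supremum $u$ is convex, and

$$L(x)=\inf\Big\{\sum_ia_if_i(z_i):\ f_i\in\mathcal F,\ z_i\in\mathcal X,\ \sum_ia_iz_i=x\Big\},\tag{8.5}$$

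where the infimum is over finite convex combinations. Choose a sequence of pairs $(z,f(z))$ that suffices to approach (8.5) at every point of a countable dense subset of $\operatorname{int}\mathcal X$. Let $L_N$ be the lower boundary of the convex hull of the first $N$ pairs, and let $\mathcal X_N$ be its domain. The sets $\mathcal X_N$ increase, and their union contains $\operatorname{int}\mathcal X$. There, $L_N$ decreases to a convex function. The limit equals $L$ on a dense set, hence throughout the interior by continuity.

For large $N$, triangulate $\mathcal X_N$ so that $L_N$ is affine on each simplex and agrees at each vertex with some member of $\mathcal F$. On a given simplex, subtract $L_N$ from $u$ and from the $m$ members associated with its vertices. Lemma 1 applies in barycentric coordinates. Summing over simplices gives

$$\int_{\mathcal X_N}(u-L_N)\le C_d\int_{\mathcal X}(u-\ell).$$

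Bounded convergence yields (4.1).

For the remark on monotonicity, let the members of $\mathcal F$ be non-decreasing on $[0,1]^d$. Multiplying one coordinate of every $z_i$ in (8.5) by a common number in $[0,1]$ shows that $L$ is non-decreasing. Reflection gives the non-increasing case.

(ii) Assign generic heights to the vertices of $\mathcal X$, and let $\phi$ be the lower boundary of the resulting convex hull. The maximal sets on which $\phi$ is affine triangulate $\mathcal X$. For each vertex $z$, let $\lambda_z$ be affine on each simplex, equal to 1 at $z$, and equal to 0 at the other vertices. The slope of $\phi$ increases strictly across every interior facet. So for large $M$, the function $M\phi+\sum_{z\in A}\lambda_z$ is convex for every set $A$ of vertices.

Fix $j$. Let $\mathcal F$ consist of the convex functions

$$u=M\phi+\max_{\#A\le j}\sum_{z'\in A}\lambda_{z'},\qquad f_z=M\phi+\max_{\#A\le j,\ z\notin A}\sum_{z'\in A}\lambda_{z'},$$

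where $z$ ranges over the vertices. Because $f_z(z)=M\phi(z)$, every convex minorant of $\ell$ is at most $M\phi$. On each simplex, any conforming band that covers $\mathcal F$ therefore has width at least $\lambda_{(1)}+\dots+\lambda_{(j)}$. In contrast, $u-\ell=\lambda_{(1)}-\lambda_{(j+1)}$, where $\lambda_{(m+1)}=0$. By (8.2), the averages of these two quantities are $j(1+H_m-H_j)/m$ and $H_j/m$. Q.E.D.

### 8.2 *Proof of Theorem 5.1*

The next lemma is a quantitative form of the classical link between the Slutsky inequality and revealed preference (Kihlstrom, Mas-Colell, and Sonnenschein 1976).

**Lemma 2:** Let $f$ satisfy Assumption 3(ii) with Lipschitz constant $\Lambda$. If $x$ and $x'=x+(v,\theta)$ are in $\mathcal X$, then

$$[\theta-v\cdot f(x')]_+\ge e^{-\Lambda|v|}\,[\theta-v\cdot f(x)]_+ .$$

In particular, (6.1) holds. Suppose in addition that $f$ is continuously differentiable, $S_f=0$ between $x$ and $x'$, and $v\cdot f(x)=\theta$. Then $v\cdot f(x')=\theta$.

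**Proof:** Put $\zeta(t)=\theta-v\cdot f(x+t(v,\theta))$. On almost every segment, for almost every $t$,

$$\dot\zeta=-v^\top S_fv-(v\cdot f_y)\zeta\ge-\Lambda|v|\,|\zeta|.$$

Thus, $e^{\Lambda|v|t}\zeta(t)_+$ is non-decreasing. Continuity extends the inequality to every segment. Under the additional conditions, $\zeta$ solves a homogeneous linear equation with $\zeta(0)=0$. Q.E.D.

The next lemma is a version of the standard device of perturbing many disjoint cells. See, for example, Dümbgen (2003).

**Lemma 3:** Let Assumption 1 hold. For $\omega\in\{0,1\}^N$, let $g_\omega=g_{\mathbf 0}+\sum_i\omega_ih_i$, where the $h_i$ vanish outside disjoint cells $T_i$ and $nE|h_i(X)|^2\le\kappa\sigma^2\log N$. Call $T_i$ *doubly covered* if the band contains both $g_{\mathbf 0}$ and $g_{\mathbf 0}+h_i$ on $T_i$. Then, uniformly over bands, for fixed $\kappa$ and $N\to\infty$,

$$2^{-N}\sum_\omega P_{g_\omega}(g_\omega\text{ is covered and fewer than }N/2\text{ cells are doubly covered})\le4\kappa+o(1).$$

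**Proof:** Give $\omega$ the uniform prior. Its components are independent given the data. Let $O_i$ be the posterior log odds of $\omega_i=1$. Given $\omega$ and the design, $O_i\sim N(\pm\mu_i^2/2,\mu_i^2)$, where $\mu_i^2=\sigma^{-2}\sum_l|h_i(X_l)|^2$. Hence

$$E|O_i|\le\tfrac12\kappa\log N+(\kappa\log N)^{1/2}.$$

Two applications of Markov's inequality show that, except with probability $4\kappa+o(1)$, at most $N/4$ cells have $|O_i|>\frac12\log N$.

Suppose this holds and fewer than $N/2$ cells are doubly covered. Then in at least $N/4$ cells, the band excludes a value of $\omega_i$ whose posterior probability is at least $(1+N^{1/2})^{-1}$. The posterior probability of coverage is at most $[1-(1+N^{1/2})^{-1}]^{N/4}=o(1)$. Q.E.D.

**Proof of Theorem 5.1:** *Step 1: A family of demand systems.* Write $\mathcal K=\mathcal K_p\times\mathcal K_y$, and let $I_0$ be the middle third of $\mathcal K_y$. Choose $q\in(0,B/2)^k$ so small that $q\cdot p+I_0\subset\mathcal K_y$ for all prices $p$ in the support. Choose a price vector $p^*$ in the support that is strictly larger, in every component, than all prices in $\mathcal B$. For an interval $I\subset I_0$, define the slab

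$$T(I)=\{(p,y)\in\mathcal X:y-q\cdot p\in I\}.$$

Fix $I$ and $\eta\in(0,1)$, and let $w\to0$. Take $N=\lfloor|I|/w\rfloor$ disjoint intervals $[t_i,t_i+w)\subset I$, and let the cells $T_i$ be their slabs. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to 1 on $[1/4,3/4]$. Let $\Psi_0$ and $\Psi_1$ be smooth convex functions on $\mathbb R^k$ whose derivatives of each positive order are bounded. With $\pi=(p-p^*)/w$, define the expenditure function

$$e_\omega(p,t)=t+q\cdot p-\eta w^{\beta+1}\sum_{i=1}^N\chi\Big(\frac{t-t_i}{w}\Big)\Psi_{\omega_i}(\pi).$$

It is concave in $p$. Since $\Psi_j(\pi)=O(1/w)$, we have $\partial e_\omega/\partial t=1+O(w^{\beta-1})$. For small $w$, the equation

$$g_\omega\big(p,e_\omega(p,t)\big)=\nabla_pe_\omega(p,t)$$

therefore defines a smooth demand system. Differentiation in $p$ shows that its Slutsky matrix is $\nabla_p^2e_\omega$, which is symmetric and negative semidefinite.

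Outside the cells, $g_\omega=q$. On $T_i$, put $\bar s=(y-q\cdot p-t_i)/w$. Then

$$g_\omega=q-\eta w^\beta\chi(s)\nabla\Psi_{\omega_i}(\pi),\quad\text{where}\quad s-\eta w^\beta\chi(s)\Psi_{\omega_i}(\pi)=\bar s.\tag{8.6}$$

So on $T_i$, $g_\omega$ depends on $\omega$ only through $\omega_i$. The function $w^\beta\chi(s)\Psi_j(\pi)$ and its derivatives in $(\pi,s)$ are $O(w^{\beta-1})$. By the implicit function theorem, $s=\bar s+O(w^{\beta-1})$, and the derivatives of $s$ in $(\pi,\bar s)$ are bounded uniformly in $w$. Each derivative in $(p,y)$ contributes a factor $O(1/w)$. Thus, for small $w$ and a constant $C$ that does not depend on $\eta$,

$$\|g_\omega-q\|_\beta\le C\eta,\tag{8.7}$$

$$g_\omega=q-\eta w^\beta\nabla\Psi_{\omega_i}(\pi)\quad\text{on }T_i\text{ when }\bar s\in[1/3,2/3].\tag{8.8}$$

*Step 2: Double coverage forces width.* For each part of the theorem, we choose $w$, $\Psi_0$, and $\Psi_1$ so that three statements hold for large $n$. First, $S_{g_\omega}=0$ on $\mathcal B$. Second, Lemma 3 applies with $\kappa=C\eta^2$. Third, for some $c>0$ that may depend on $I$ and $\eta$,

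$$\text{at least }N/2\text{ cells are doubly covered}\quad\Longrightarrow\quad W_{\mathcal K}\ge cw^\beta.\tag{8.9}$$

For part (i), take $w^\beta=r_n(1)$, $\Psi_0=0$, and $\Psi_1(\pi)=\pi_1$. The Slutsky matrices vanish everywhere. Changing $\omega_i$ changes $g_\omega$ by at most $\eta w^\beta$ on a set of volume $O(w)$. Since $nw^{2\beta+1}=\log n\le C\log N$, Lemma 3 applies. By (8.8), each doubly covered cell forces a width of at least $\eta w^\beta$ on a subset of $\mathcal K$ of volume $|\mathcal K_p|w/3$. This gives (8.9).

For part (ii), take $w^\beta=r_n(k+1)$. For small $\gamma>0$, the vector $\nu=\mathbf e_2-\gamma\mathbf e_1$ has a negative first component and satisfies $\nu\cdot(p-p^*)<0$ on $\mathcal B$. This is where $k\ge2$ is used. Choose a basis $\nu_1,\dots,\nu_k$ of vectors close enough to $\nu$ to have both properties, and put $z_j=\nu_j\cdot\pi$. Let $\rho$ be smooth and convex, with $\rho(t)=0$ for $t\le0$ and $\rho(t)=t-1$ for $t\ge2$. Define

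$$\Psi_0=\sum_j\rho(z_j),\qquad A=3+\tfrac12\sum_jz_j,\qquad\Psi_1=\Psi_0+\rho(A-\Psi_0).$$

The map $(a,b)\mapsto a+\rho(b-a)$ is convex and non-decreasing in both arguments, so $\Psi_1$ is convex. Also, $A-\Psi_0\le3+k-\frac12\sum_j|z_j|$, so $\Psi_1-\Psi_0$ has compact support.

On $\mathcal B$, every $z_j$ is at most $-c/w$. Both functions therefore vanish there for small $w$, and $g_\omega=q$ on $\mathcal B$. By (8.6), changing $\omega_i$ changes $g_\omega$ by at most $C\eta w^\beta$ on a set of volume $O(w^{k+1})$. Since $nw^{2\beta+k+1}=\log n\le C\log N$, Lemma 3 again applies.

It remains to prove (8.9) for a conforming band. We have $\nabla\Psi_0(0)=0$ and $\nabla\Psi_1(0)=\frac12\sum_j\nu_j$. Denote the first component of the latter by $-b<0$, and put $a=b\eta w^\beta$. Let $T_i$ be doubly covered, and let $(p^*,y^*)\in T_i$ have $\bar s\in[1/3,2/3]$. Apply (8.8) with $\omega_i=1$ to the first good and with $\omega_i=0$ to the others. This gives

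$$U(p^*,y^*)\ge q+a\mathbf e_1.$$

For $p\in\mathcal K_p$, the components of $v=p^*-p$ are positive and bounded away from zero. Put $\theta=v\cdot q+av_1$. Then $v\cdot U(p^*,y^*)\ge\theta$, so (6.1) gives $v\cdot U(p,y^*-\theta)\ge\theta$. Because $a=o(w)$, the point $(p,y^*-\theta)$ lies in $T_i\cap\mathcal K$, where $L\le q$. At that point,

$$v\cdot(U-L)\ge av_1,$$

so the width is at least $ca$. For each $p$, these values of $y^*-\theta$ fill an interval of length $w/3$. Summing over the doubly covered cells proves (8.9).

*Step 3: Pointwise validity suffices.* Choose disjoint closed intervals $I_1,I_2,\ldots\subset I_0$ of positive length. Let $\mathcal H^\circ$ consist of the members of $\mathcal G_{\mathcal B}$ that have symmetric Slutsky matrices and equal $q$ outside finitely many of the slabs $T(I_j)$. Its closure $\mathcal H$ under $\|\cdot\|_\beta$ is a nonempty complete metric space contained in $\mathcal G_{\mathcal B}$. For each integer $M\ge1$, define

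$$\mathcal H_M=\big\{g\in\mathcal H:\ P_g(g\text{ is covered and }W_{\mathcal K}\le Ms_n)\ge(1-\alpha)/2\text{ for all }n\ge M\big\}.$$

By (5.1), these sets exhaust $\mathcal H$. Each is closed. To see this, let $g_j\to g$ and fix $n$. Then $P_{g_j}\to P_g$ in total variation, and a band that covers infinitely many $g_j$ also covers $g$. The reverse Fatou lemma gives the claim.

By the Baire category theorem, some $\mathcal H_M$ contains a ball of $\mathcal H$. Its center $g^*$ may be taken in $\mathcal H^\circ$. Apply Steps 1 and 2 with $I=I_j$, where $T(I_j)$ is not among the finitely many slabs used by $g^*$. The function $g^*+g_\omega-q$ equals $g_\omega$ on $T(I)$ and $g^*$ elsewhere. By (8.7), if $\eta$ is small and $n$ is large, all these functions lie in $\mathcal H^\circ$ and in the ball, hence in $\mathcal H_M$.

Reduce $\eta$ so that $4\kappa<(1-\alpha)/2$. Lemma 3 and the definition of $\mathcal H_M$ then imply that, for every large $n$, there is a sample for which $W_{\mathcal K}\le Ms_n$ and at least $N/2$ cells are doubly covered. By (8.9), $Ms_n\ge cw^\beta$. Q.E.D.

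### 8.3 *Proof of Theorem 5.2*

The proof uses a multiscale confidence set of the kind studied by Davies, Kovac, and Meise (2009). Put $\delta=(\log n)/n$. Consider sets

$$R=\{(p,y):p\in Q,\ y-\xi\cdot p\in I\}\subset\mathcal X,\tag{8.10}$$

where $Q$ is a rectangle and $I$ an interval. Let $\mathcal D$ contain those with $|R|\ge\delta$ for which $\xi$, the corners of $Q$, and the endpoints of $I$ have coordinates in $n^{-1}\mathbb Z\cap[-n,n]$. Let $\hat{\mathcal F}$ consist of the $f\in\mathcal G$ such that

$$\Big|n^{-1}\sum_i\phi(X_i)Y_i-E[\phi(X)f(X)]\Big|<C_0(\delta|R|)^{1/2}$$

for all $R\in\mathcal D$ and $\phi\in\{1_R,p_11_R,\dots,p_k1_R\}$. If this set is empty, replace it by $\{0\}$.

The size of $\mathcal D$ is polynomial in $n$, and $E|\phi(X)Y|^j\le j!\,C^j|R|$ for $j\ge2$. By Bernstein's inequality and a union bound, $C_0$ can be chosen so that $P_g(g\in\hat{\mathcal F})\ge1-\alpha/n$ for all $g\in\mathcal G$ and $n\ge2$. Work on this event. For any $f\in\hat{\mathcal F}$, the difference $h=f-g$ satisfies

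$$\Big|\int\phi h\Big|\le C(\delta|R|)^{1/2}.\tag{8.11}$$

Two facts will be used for large $n$.

(a) Suppose a set (8.10) has bounded $\xi$ and volume at least $2\delta$, and the sides of $Q$ and the length of $I$ are of larger order than $1/n$. By rounding inward, it contains a member of $\mathcal D$ with at least half its volume.

(b) Restrict $h$ to a cube of side $w\le1$, or to an interval of incomes of length $w$. Let $h_*$ be a value of largest norm there, and suppose $|h_*|\ge w^\beta$. Then $|h-h_*|\le|h_*|/4$ on a subcube, or subinterval, of side $cw$. Indeed, the Taylor polynomial of degree $\beta-1$ approximates the restricted function within $Cw^\beta$ and its gradient within $Cw^{\beta-1}$. Equivalence of norms on polynomials then bounds the gradient by $C|h_*|/w$.

*Part (i).* Use the envelopes of $\hat{\mathcal F}$. They conform when $k=1$ by Proposition 1. Let $w^\beta=r_n(1)$, $g\in\mathcal G_{\mathcal B}$, and $(p,y)\in\mathcal K$. It suffices to prove $|h(p,y)|\le Cw^\beta$, so assume $|h(p,y)|\ge w^\beta$. By (b), there is a vector $h_*$ with $|h_*|\ge|h(p,y)|$ such that $|h(p,y')-h_*|\le|h_*|/4$ for all $y'$ in an interval $[y_0,y_0+c_0w]$ within distance $w$ of $y$.

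Choose a constant $\tau>0$ so small that, whenever $|v|\le2\tau$, we have $|v\cdot g_y|\le1/2$ and the segment from $(p,y')$ to

$$x'=\big(p+v,\ y'+v\cdot g(p,y')\big)$$

lies in $\mathcal B$. Let $Q_0$ be the cube inscribed in the ball with center $-\tau h_*/|h_*|$ and radius $\tau/4$. For $v\in Q_0$,

$$-v\cdot h(p,y')\ge\big(1-\tfrac14-\tfrac5{16}\big)\tau|h_*|.$$

Apply Lemma 2 to both $f$ and $g$ with $\theta=v\cdot g(p,y')$. It gives $v\cdot g(x')=\theta$ and $-v\cdot h(x')\ge c|h_*|$.

The income coordinate of $x'$ has derivative at least $1/2$ in $y'$. Hence the last inequality holds throughout

$$\{(p+v,y''):v\in Q_0,\ y''-v\cdot g(p,y_0)\in[y_0,y_0+c_0w/2]\}.$$

By (a), this set contains some $R\in\mathcal D$ with $|R|\ge cw$. On $R$, $v$ is an affine function of price with bounded coefficients. Thus, (8.11) implies $c|h_*||R|\le C(\delta|R|)^{1/2}$, and

$$|h_*|\le C(\delta/w)^{1/2}=Cw^\beta.$$

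*Part (ii).* Let $w^\beta=r_n(k+1)$ and $g\in\mathcal G$. On any cube of side $w$ in $\mathcal X$, either $|h_*|<w^\beta$, or (b), (a), and (8.11) give $|h_*|\le C(\delta/w^{k+1})^{1/2}=Cw^\beta$. Hence any $\hat g\in\hat{\mathcal F}$ satisfies $|\hat g-g|\le a$ on $\mathcal X$, where $a=Cr_n(k+1)$ is known. The defining inequalities are strict, so $\hat g$ can be selected measurably from a countable dense subset of $\mathcal G$ that contains 0.

Choose vectors $p_+$ and $p_-$ whose components lie at least 1 above and at least 1 below all prices, respectively. With $\Lambda=1+kB^2$, define

$$\psi_\pm(p)=-\exp(\Lambda|p-p_\pm|^2/2),\qquad U=\hat g+a\nabla\psi_+,\qquad L=\hat g+a\nabla\psi_-.$$

Every component of $\nabla\psi_+$ is at least 1, and every component of $\nabla\psi_-$ is at most $-1$. So the band covers $g$ and has width at most $Ca$. With $z=p-p_+$,

$$v^\top(S_U-S_{\hat g})v=a\psi_+\big[\Lambda|v|^2+\Lambda^2(z\cdot v)^2+\Lambda(z\cdot v)(v\cdot\hat g_y)\big].$$

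The bracket is at least $\Lambda|v|^2-(v\cdot\hat g_y)^2/4\ge0$, and $\psi_+<0$. Thus, $U\in\mathcal R$ for every sample. The same calculation applies to $L$. Q.E.D.

### 8.4 *Proof of Theorem 5.3*

Put $w=n^{-1/(2\beta+d-1)}$. Let $P_0$ and $E_0$ refer to $g=0$.

*Lower bounds.* If $f\in\mathcal G$ and $n\int f^2\le\eta^2$, then Pinsker's inequality shows that a valid band covers $f$ with $P_0$-probability at least $1-\alpha-\eta/(2\sigma)$. For small $\eta$, it therefore covers both $0$ and $\eta n^{-1/2}$ with probability bounded away from zero. This proves the first lower bound.

For the second, define

$$f_j(x)=\eta w^\beta\prod_{l\ne j}\Big(\frac{x_l-1+w}{w}\Big)_+^{\beta+1},\qquad j=1,\dots,d.$$

These functions are non-decreasing and log-concave, with $\|f_j\|_\beta\le C\eta$ and $n\int f_j^2\le\eta^2$. For small $\eta$, the band covers all of $0,f_1,\dots,f_d$ with $P_0$-probability at least $1-(d+1)\alpha-d\eta/(2\sigma)>0$. On that event, $L\le0$, and $U\ge\eta w^\beta$ at $\mathbf 1=(1,\dots,1)$ and at each $\mathbf 1-\mathbf e_j$. A quasi-concave $U$ obeys the same bound on the convex hull of these points, which has volume $1/d!$. Hence $E_0W\ge cw^\beta$.

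*Upper bounds.* For $j\in\{0,1,\dots\}^d$, put $Q_j=\prod_l[1-2^{-j_l},1]$ and

$$\hat a_j=(n|Q_j|)^{-1}\sum_iY_i1(X_i\in Q_j).$$

This is unbiased for the average of $g$ on $Q_j$, with variance at most $C/(n|Q_j|)$. Since $\sum_j|Q_j|^{1/4}<\infty$, Markov's inequality gives a constant $M$ such that, for every $g\in\mathcal G$,

$$n^{1/2}\sum_j|Q_j|^{3/4}|\hat a_j-E\hat a_j|\le M$$

with probability at least $1-\alpha/2$. Define $\Xi=M+n^{1/2}\sum_j|Q_j|^{3/4}|\hat a_j|$, so that $E_0\Xi\le C$.

Given $x\in[0,1)^d$, choose $j$ with $(1-x_l)/2<2^{-j_l}\le1-x_l$ for all $l$. Monotonicity gives $g(x)\le E\hat a_j$. On the event above, $g$ therefore lies below

$$U^\circ(x)=\min\Big\{B,\ 2^d\,\Xi\,n^{-1/2}\prod_l(1-x_l)^{-3/4}\Big\}.$$

Reflecting the construction gives a lower boundary

$$L(x)=-\min\Big\{B,\ 2^d\,\Xi'n^{-1/2}\prod_lx_l^{-3/4}\Big\}$$

with the same error probability and $E_0\Xi'\le C$. The products are integrable, so $[L,U^\circ]$ is valid and has expected average width $O(n^{-1/2})$ at zero. Moreover, $L\in\mathcal R$, because it is a non-decreasing function of $\prod_lx_l$.

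Only $U^\circ$ needs to be replaced. Let $K$ be a bounded kernel supported on $[0,1]$ with integral 1 and vanishing moments of orders $1,\dots,\beta-1$. For $l=1,\dots,d$ and integers $j\ge0$, define

$$\hat b_{lj}=\frac{2^j}{nw^{d-1}}\sum_iY_i\,1(X_{il}\ge1-2^{-j})\prod_{l'\ne l}K\Big(\frac{1-X_{il'}}{w}\Big).$$

Its variance is at most $C2^jw^{2\beta}$. By Taylor's theorem, its mean is within $Cw^\beta$ of the average of $g$ on the segment from $\mathbf 1-2^{-j}\mathbf e_l$ to $\mathbf 1$. Thus, $g(x)\le E\hat b_{lj}+Cw^\beta$ whenever $x_l\le1-2^{-j}$.

Put $\Xi''=M+w^{-\beta}\sum_{l,j}2^{-3j/4}|\hat b_{lj}|$, so that $E_0\Xi''\le C$. Repeat the argument based on Markov's inequality, taking $l$ to index the smallest coordinate of $x$. If $M$ is large enough, then with probability at least $1-\alpha/2$, $g$ lies below

$$U(x)=\min\big\{B,\ 2\,\Xi''w^\beta(1-\min_lx_l)^{-3/4}\big\}.$$

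This is a non-decreasing function of $\min_lx_l$, so $U\in\mathcal R$. The band $[L,U]$ is valid and conforming, and $E_0W(L,U)\le Cw^\beta$. Q.E.D.
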